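# Whole-Sequence Convergence of the Gauss-Newton-MBFGS Method with Slowly Vanishing Shifts under a Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gauss-Newton-MBFGS method of Wang, Li and Qi shifts its secant vector by a multiple of $\|\nabla f\|^\alpha$. Their global theorem gives only a subsequence of gradients tending to zero, and their rate theorem assumes that the iterates converge. We strengthen both conclusions for the same method, assuming a bounded level set, the Kurdyka-Łojasiewicz property (which analytic residuals have) and $\alpha<1/10$. The whole gradient sequence then tends to zero. For a nonzero limiting residual, the iterates converge if the Łojasiewicz exponent $\theta$ satisfies $\theta(1+5\alpha)<1$. For such a residual they also converge, superlinearly, if the Hessian is positive definite and Hölder continuous at one accumulation point and the Armijo parameter is below $1/2$. Quadratic convergence holds in the zero residual case under a further restriction on the parameters. With logarithmic shifts, the iterates converge for every analytic problem with a bounded level set. No bound on the BFGS matrices is assumed or enforced.

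**Keywords:** least squares problems, Gauss-Newton method, MBFGS method, Łojasiewicz inequality, convergence of iterates

## 1. Introduction

Let $R:\mathbb R^n\to\mathbb R^m$ be a twice continuously differentiable map with components $r_i$ and Jacobian $J$. We study the problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12\|R(x)\|^2. \tag{1.1}$$

The first two derivatives of $f$ are

$$g(x)=J(x)^TR(x),\qquad G(x)=C(x)+\sum_{i=1}^m r_i(x)\nabla^2r_i(x),\qquad C(x)=J(x)^TJ(x).$$

Hybrid methods for (1.1), introduced by Al-Baali and Fletcher [2] and Fletcher and Xu [7], use $C(x)$ while $f$ falls quickly and a BFGS matrix otherwise. The BFGS method can fail on nonconvex functions [5, 6]. Wang, Li and Qi [17] therefore adopted the modified BFGS (MBFGS) update of Li and Fukushima [9], in which the secant vector is shifted by a multiple of the step. They proved that

$$\liminf_{k\to\infty}\|g(x_k)\|=0. \tag{1.2}$$

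They also proved superlinear or quadratic convergence, provided that the whole sequence converges to a point where $G$ is positive definite and Hölder continuous. Zhou and Chen [19] established global convergence and the same rates for a hybrid method with a different update and switch.

There is a gap between the two theorems of [17]. Statement (1.2) allows nonstationary accumulation points. It also allows the iterates to approach a nondegenerate minimizer and leave it infinitely often, in which case the rate theorem says nothing. The gap comes from the trace and determinant technique of Powell [15] and Byrd and Nocedal [4]. That technique controls a fixed proportion of the iterations, and only while the curvature of the secant pairs is bounded below.

Stronger conclusions are known when the steps are controlled in other ways. Absil, Mahony and Andrews [1] proved convergence of the iterates for analytic functions under a uniform angle condition. Mannel [11] proved that all the gradients tend to zero for a globalized limited-memory BFGS method. Results under the Kurdyka-Łojasiewicz (KL) property are available for limited-memory methods [16], trust-region methods [13] and regularized quasi-Newton models [18]. The method of [17] has none of these controls. Between Gauss-Newton steps its memory is unlimited, and its shift vanishes at stationary points. We know of no earlier result that closes the gap for it.

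In this paper we close the gap when the level set is bounded, $f$ satisfies a gradient inequality with exponent $\theta\in[1/2,1]$, and the exponent $\alpha$ of the shift is small. Every KL function satisfies such an inequality.

- If $\alpha\theta<1/10$, the lower limit in (1.2) is a limit.
- If the limiting residual is nonzero and $\theta(1+5\alpha)<1$, the iterates converge along a path of finite length.
- If $\alpha\theta<1/10$, the rate theorem needs only one accumulation point with a positive definite, Hölder continuous Hessian. For a zero residual we require $12\alpha\theta<2-\gamma$, where $\gamma$ is the exponent that regularizes a nearly singular $C(x)$.
- With logarithmic shifts, the iterates converge whenever $\theta<1$, whatever the residual, and both local rates are retained.

The first three results concern the method of [17] as it stands. They do not cover $\alpha\ge1/5$, which includes the value $\alpha=2$ used for small gradients in the experiments of [17]. We do not know whether the gradient inequality or the restriction on $\alpha$ can be removed.

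Our main tool is a bound on $\|B_k^{-1}\|$ that holds at every iteration, with an exponent independent of $n$. Section 2 states the method and proves this bound. Section 3 proves the global results, and Section 4 treats the unit step and the rate.

## 2. The Algorithm and a Bound for Its Matrices

Write $f_k,g_k,R_k,J_k$ for the values at $x_k$, and put $s_k=x_{k+1}-x_k$ and $H_k=B_k^{-1}$. The secant vector of [17] is $y_k=\hat y_k+t_ks_k$, where

$$\hat y_k=C(x_{k+1})s_k+(J_{k+1}-J_k)^TR_{k+1},\qquad t_k=\tau_k+\max\Big\{-\frac{\hat y_k^Ts_k}{\|s_k\|^2},0\Big\},$$

and $\tau_k=c_0\|g_{k+1}\|^\alpha$ with constants $c_0,\alpha>0$. As shown in [17], the structured update amounts to

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}. \tag{2.1}$$

**Algorithm 1** (The Gauss-Newton-MBFGS method [17])

**Step 0** Choose $\sigma,\rho,\epsilon\in(0,1)$, a point $x_0$ and a symmetric positive definite $B_0$. Set $k=0$.

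**Step 1** If $g_k=0$, stop. Otherwise set $p_k=-H_kg_k$.

**Step 2** Let $\lambda_k$ be the largest $\lambda\in\{1,\rho,\rho^2,\dots\}$ with $f(x_k+\lambda p_k)\le f_k+\sigma\lambda g_k^Tp_k$. Set $x_{k+1}=x_k+\lambda_kp_k$.

**Step 3** If $f_k-f_{k+1}\ge\epsilon f_k$, set $B_{k+1}=C(x_{k+1})+\zeta_kI$. Otherwise use (2.1). Increase $k$ by one and return to Step 1.

Following the remark after the algorithm in [17], we take $\zeta_k=\beta\|R_{k+1}\|^\gamma$ if the least eigenvalue of $C(x_{k+1})$ is below a fixed positive tolerance, and $\zeta_k=0$ otherwise. Here $\beta>0$ and $\gamma\in[1,2]$.

**Remark** We also consider a variant, called **Algorithm 2**, in which only the two scalar shifts are changed. Let

$$\ell(r)=c_0\big(1+\max\{\ln(1/r),0\}\big)^{-2}.$$

Algorithm 2 takes $\tau_k=\ell(\|g_{k+1}\|)$. It takes $\zeta_k=\ell(\|R_{k+1}\|)$ if the least eigenvalue of $C(x_{k+1})$ is below this number, and $\zeta_k=0$ otherwise.

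Throughout, the level set $\Omega=\{x: f(x)\le f_0\}$ is assumed to be bounded and the algorithm is assumed not to stop. Then $f_k$ decreases strictly to a limit $f^*\ge0$. Let $K$ be the set of indices at which the test in Step 3 holds. If $f^*>0$, then $K$ is finite. Define

$$\delta_k=f_k-f^*,\qquad \Delta_k=f_k-f_{k+1},\qquad d_k=g_k^TH_kg_k,\qquad \mu_k=\frac{s_k^TB_ks_k}{\|s_k\|^2},\qquad q_k=\frac{\|g_k\|^2}{d_k}.$$

We write $A\lesssim A'$ when $A\le cA'$ for a constant $c$ that may depend on the problem and the run, but not on the running indices.

Put $z_k=\hat y_k-(g_{k+1}-g_k)$. A direct calculation gives

$$z_k=(J_{k+1}-J_k)^TJ_{k+1}s_k+J_k^T\big(J_{k+1}s_k-R_{k+1}+R_k\big).$$

Hence there is a constant $L$, which we also take to bound $\|G\|$ on the convex hull of $\Omega$, such that

$$y_k=g_{k+1}-g_k+t_ks_k+z_k,\qquad \|z_k\|\le L\|s_k\|^2, \tag{2.2}$$

$$\tau_k\le t_k\le L,\qquad y_k^Ts_k\ge\tau_k\|s_k\|^2,\qquad \|y_k\|\le L\|s_k\|. \tag{2.3}$$

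The line search gives

$$\Delta_k\ge\sigma\lambda_kd_k\ge\sigma\mu_k\|s_k\|^2,\qquad \lambda_k\gtrsim\min\{1,\mu_k\}. \tag{2.4}$$

The first chain follows from $s_k^TB_ks_k=\lambda_k^2d_k$. For the last estimate, suppose that $\lambda_k<1$, and let $\lambda'<\lambda_k/\rho$ be the first positive step at which the test in Step 2 is an equality. The segment from $x_k$ to $x_k+\lambda'p_k$ lies in $\Omega$. Taylor's theorem gives $(1-\sigma)d_k\le\frac12L\lambda'\|p_k\|^2$, so $\lambda_k\ge2\rho(1-\sigma)\mu_k/L$.

For a positive semidefinite matrix $X$, let $D(X)$ be the product of the eigenvalues of $X$ that exceed one, with $D(X)=1$ if there are none. The function $D$ is monotone in the semidefinite order, and

$$D(X)\le\det(I+X)\le2^nD(X),\qquad D(X/r)\le\max\{1,D(X)/r\}\quad(r\ge1). \tag{2.5}$$

**Lemma 2.1** *If $X,E\succeq0$ and $TT^T+E\preceq I$, then $D(TXT^T+E)\le D(X)$.*

**Proof** Let $X'$ be the positive part of $X-I$. Then $X\preceq I+X'$, so $TXT^T+E\preceq I+TX'T^T$. Since $\|T\|\le1$,

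$$D(TXT^T+E)\le\det(I+TX'T^T)=\det(I+X'^{1/2}T^TTX'^{1/2})\le\det(I+X')=D(X).\qquad\square$$

Let $P_k$ be the orthogonal projector onto $s_k^\perp$, and define

$$Z_k=H_k-\frac{p_kp_k^T}{d_k},\qquad Y_k=P_kH_kP_k=P_kZ_kP_k.$$

Matrices of the form $Z_k$ occur in Powell's study of variable metric methods with exact line searches [14]. We have

$$0\preceq Z_k\preceq H_k,\qquad Z_kg_k=0,\qquad w^TZ_kw=\min_{r\in\mathbb R}(w+rg_k)^TH_k(w+rg_k). \tag{2.6}$$

For $k\notin K$, the inverse form of (2.1) is

$$H_{k+1}=V_k^TH_kV_k+\frac{s_ks_k^T}{y_k^Ts_k},\qquad V_k=I-\frac{y_ks_k^T}{y_k^Ts_k}. \tag{2.7}$$

The next two lemmas estimate the effect of one update. The first is useful when the step is long, because $\mu_k$ is then small by (2.4).

**Lemma 2.2** *Let $k\notin K$. Uniformly in $\kappa\ge1$,*

$$\det(I+Y_k/\kappa)\le\kappa\mu_k\det(I+H_k/\kappa),\qquad \det(I+H_{k+1}/\kappa)\lesssim\tau_k^{-2}\det(I+Y_k/\kappa).$$

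**Proof** Use an orthonormal basis whose last vector is $\hat s=s_k/\|s_k\|$, and regard $Y_k$ as a matrix on $s_k^\perp$. Let $A=I+H_k/\kappa$. Cramer's rule gives $\det(I+Y_k/\kappa)=(\hat s^TA^{-1}\hat s)\det A$. Since $A^{-1}\preceq\kappa B_k$, the first inequality follows.

Put $m_k=y_k^Ts_k/\|s_k\|^2\ge\tau_k$ and $\bar y=P_ky_k/(m_k\|s_k\|)$, so that $\|\bar y\|\le L/\tau_k$. By (2.7),

$$H_{k+1}=\begin{pmatrix}Y_k&-Y_k\bar y\\-\bar y^TY_k&\bar y^TY_k\bar y+1/m_k\end{pmatrix}.$$

Taking a Schur complement, we obtain

$$\frac{\det(I+H_{k+1}/\kappa)}{\det(I+Y_k/\kappa)}=1+\frac1{\kappa m_k}+\bar y^TY_k(\kappa I+Y_k)^{-1}\bar y\le1+\frac1{\tau_k}+\frac{L^2}{\tau_k^2}.$$

The second inequality follows because $\tau_k\le L$. $\square$

The second lemma is useful when the step is short. It relies on the relation (2.2) between $y_k$ and two consecutive gradients.

**Lemma 2.3** *Let $k\notin K$ and $\xi=2\|z_k\|^2/(t_k^2\|s_k\|^2)$. Suppose that $\xi\le1/2$ and that $\kappa,\kappa'>0$ satisfy $\kappa'\ge(1+\xi)\kappa$ and $\kappa'\tau_k^2\ge6L$. Then*

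$$D(Z_{k+1}/\kappa')\le D(Z_k/\kappa).$$

**Proof** We omit the index $k$ from $s,y,z,t$ and $V$. Put $u=ts+z$ and $v=u-g_k$, so that $g_{k+1}=y-v$. The condition $\xi\le1/2$ means that $\|z\|\le t\|s\|/2$. Together with $g_k^Ts<0$, it gives $v^Ts>u^Ts>0$.

For $w\in\mathbb R^n$, let $r=s^Tw/v^Ts$, a linear function of $w$. Then

$$w+rg_{k+1}=(w-rv)+ry,\qquad s^T(w-rv)=0.$$

The matrix $V$ annihilates $y$ and fixes $w-rv$. The quadratic forms of $H_k$ and $Z_k$ agree on $s^\perp$. Hence (2.6) and (2.7) give

$$w^TZ_{k+1}w\le(w-rv)^TZ_k(w-rv)+r^2y^Ts=(w-ru)^TZ_k(w-ru)+r^2y^Ts, \tag{2.8}$$

where the equality uses $Z_kg_k=0$.

Next, $u^Tw=rt\,v^Ts+z^Tw$ and $\|u\|^2-2t\,u^Ts=\|z\|^2-t^2\|s\|^2$. Therefore

$$\begin{aligned}\|w-ru\|^2&\le\|w\|^2-r^2\big(t^2\|s\|^2-\|z\|^2\big)+2|r|\,\|z\|\,\|w\|\\&\le(1+\xi)\|w\|^2-\tfrac14r^2t^2\|s\|^2.\end{aligned}$$

In the last line we used $2|r|\|z\|\|w\|\le\frac12r^2t^2\|s\|^2+\xi\|w\|^2$. The hypotheses give

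$$\kappa\le\frac{\kappa'}{1+\xi},\qquad y^Ts\le L\|s\|^2\le\frac{\kappa'}{1+\xi}\cdot\frac{t^2\|s\|^2}{4}.$$

Consequently,

$$\kappa\|w-ru\|^2+r^2y^Ts\le\kappa'\|w\|^2. \tag{2.9}$$

Define $T$ and $E\succeq0$ by $T^Tw=(\kappa/\kappa')^{1/2}(w-ru)$ and $w^TEw=r^2y^Ts/\kappa'$. Inequality (2.8) says that $Z_{k+1}/\kappa'\preceq T(Z_k/\kappa)T^T+E$. Inequality (2.9) says that $TT^T+E\preceq I$. Lemma 2.1 completes the proof. $\square$

We now combine the two estimates. Consider the following condition on numbers $a>0$ and $b$:

$$4a\le b<1-6a,\qquad \tau_k\gtrsim\delta_{k+1}^a\ \ (k\notin K),\qquad \|H_{k+1}\|\lesssim\delta_{k+1}^{-b}\ \ (k\in K). \tag{2.10}$$

Its last part holds automatically when $K$ is finite.

**Lemma 2.4** *For either algorithm, (2.10) implies $\|H_k\|\lesssim\delta_k^{-(2a+b)}$ for all $k$.*

**Proof** Put $\kappa_k=\delta_k^{-b}$ and $\Phi_k=D(Z_k/\kappa_k)\ge1$. It suffices to consider large $k$, so we may assume that $\kappa_{k-1}\ge1$. We first note that

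$$\det(I+H_k/\kappa_k)\lesssim\delta_k^{-2a}\Phi_{k-1}. \tag{2.11}$$

If $k-1\in K$, the left side is bounded by (2.10). Otherwise, (2.11) follows from Lemma 2.2, (2.5) and

$$D(Y_{k-1}/\kappa_k)\le D(Z_{k-1}/\kappa_k)\le\Phi_{k-1},$$

where the first inequality is Lemma 2.1 with $T=P_{k-1}$ and $E=0$. Since $\|H_k\|\le\kappa_k\det(I+H_k/\kappa_k)$, it remains to show that $\{\Phi_k\}$ is bounded. There are three cases.

*Case 1: $k\in K$.* Then $\Phi_{k+1}\lesssim1$ by (2.10).

*Case 2: $k\notin K$ and $4L^2\|s_k\|^2\delta_k\le b\tau_k^2\Delta_k$.* The number $\xi$ of Lemma 2.3 satisfies

$$\xi\le\frac{2L^2\|s_k\|^2}{\tau_k^2}\le\frac{b\Delta_k}{2\delta_k}\le\frac12.$$

Moreover,

$$\frac{\kappa_{k+1}}{\kappa_k}=\Big(1-\frac{\Delta_k}{\delta_k}\Big)^{-b}\ge1+\frac{b\Delta_k}{\delta_k}\ge1+\xi,\qquad \kappa_{k+1}\tau_k^2\gtrsim\delta_{k+1}^{2a-b}\to\infty.$$

Lemma 2.3 gives $\Phi_{k+1}\le\Phi_k$ for large $k$.

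*Case 3: $k\notin K$ and $4L^2\|s_k\|^2\delta_k>b\tau_k^2\Delta_k$.* By (2.4),

$$\mu_k\lesssim\delta_k\tau_k^{-2}\lesssim\delta_k\delta_{k+1}^{-2a}.$$

Both parts of Lemma 2.2, followed by (2.11), yield

$$D(Z_{k+1}/\kappa_k)\le\det(I+H_{k+1}/\kappa_k)\lesssim\tau_k^{-2}\kappa_k\mu_k\,\delta_k^{-2a}\Phi_{k-1}\lesssim\delta_{k+1}^{-4a}\delta_k^{1-2a-b}\Phi_{k-1}.$$

Apply the last inequality of (2.5) with $r=\kappa_{k+1}/\kappa_k\ge(\delta_k/\delta_{k+1})^{4a}$. For a constant $c$ we obtain

$$\Phi_{k+1}\le\max\{1,\,c\,\delta_k^{1-6a-b}\Phi_{k-1}\}.$$

As $1-6a-b>0$, this gives $\Phi_{k+1}\le\Phi_{k-1}$ for large $k$.

Thus there is a constant $c'$ with $\Phi_{k+1}\le\max\{c',\Phi_k,\Phi_{k-1}\}$ for all large $k$. Hence $\{\Phi_k\}$ is bounded. $\square$

## 3. Global Convergence of the Whole Sequence

The following assumption ties the size of the shift to $\delta_k$.

**Assumption L** There is $\theta\in[1/2,1]$ such that $\|g_k\|\gtrsim\delta_k^\theta$.

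This need only be checked for large $k$. Since $\Omega\cap\{f=f^*\}$ is compact, it is enough to have an inequality $\|g(x)\|\ge c|f(x)-f^*|^\theta$ near each point of that set. Such an inequality is trivial at a nonstationary point. Assumption L therefore holds for every run in each of the following cases.

1. The residuals are real analytic. The Łojasiewicz inequality [10] gives some $\theta<1$.
2. The function $f$ has the KL property, as it does when $R$ is definable in an o-minimal structure [8, 3]. Locally, $\varphi'(\delta)\|g\|\ge1$ for small $\delta=f-f^*>0$, where $\varphi$ is continuous, concave and increasing with $\varphi(0)=0$. Hence $\|g\|\ge\delta/\varphi(\delta)\gtrsim\delta$, and we may take $\theta=1$.
3. The Hessian is nonsingular at every stationary point in $\Omega$. Taylor's theorem gives $\theta=1/2$.

We shall use two results of Byrd and Nocedal [4, Theorems 2.1 and 3.2].

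**Lemma 3.1** *Suppose that (2.1) is used for all $k\ge k_0$, with $B_{k_0}$ positive definite and $y_k^Ts_k>0$.*

*(i) If $y_k^Ts_k/\|s_k\|^2$ is bounded away from zero and $\|y_k\|^2/y_k^Ts_k$ is bounded, there is $c>0$ such that, for every $k>k_0$, at least half of the indices $i\in[k_0,k]$ satisfy $\mu_i\ge c$ and $q_i\le1/c$.*

*(ii) If $G^*$ is symmetric positive definite and $\sum_k\|y_k-G^*s_k\|/\|s_k\|<\infty$, then $\|(B_k-G^*)s_k\|/\|s_k\|\to0$.*

By (2.4), the indices in (i) satisfy

$$\Delta_i\gtrsim\|g_i\|^2. \tag{3.1}$$

Lemma 2.4 bounds the matrices $B_k$ only from below. In the next lemma, the trace identity takes the place of an upper bound.

**Lemma 3.2** *For either algorithm, let Assumption L and (2.10) hold. Put*

$$\omega=2\theta-1+3a+b,\qquad \chi=2a+\tfrac34b.$$

*(i) We have $\|s_k\|\to0$ and $\delta_k=O(k^{-1/\omega})$.*

*(ii) If $\theta/2+\chi<1$, then $\|g_k\|\to0$.*

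*(iii) If $\theta+\chi<1$, then $\sum_{i\ge k}\|s_i\|\lesssim\delta_k^{1-\theta-\chi}$.*

**Proof** Put $h=2a+b<1$. Lemma 2.4 and (2.4) give

$$\|s_k\|^2\le\|H_k\|\lambda_k^2d_k\lesssim\delta_k^{-h}\lambda_k^2d_k,\qquad \lambda_k\gtrsim\delta_k^h. \tag{3.2}$$

In particular, $\|s_k\|^2\lesssim\delta_k^{1-h}\to0$.

For $k\notin K$, taking traces in (2.1) gives

$$\operatorname{tr}B_{k+1}=\operatorname{tr}B_k-q_k+\frac{\|y_k\|^2}{y_k^Ts_k}.$$

For $k\in K$, the matrices $B_{k+1}$ are bounded. Also $q_k\le\operatorname{tr}B_k$ for all $k$. Hence, for every $k$,

$$\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k-q_k+c\,\delta_{k+1}^{-a}$$

with a constant $c$. Summing over $k<N$ and using $q_N\le\operatorname{tr}B_N$, we get

$$\sum_{k=0}^Nq_k\lesssim(N+1)\delta_N^{-a}. \tag{3.3}$$

For $j\ge0$, let $\eta_j=2^{-j}\delta_0$ and $I_j=\{k:\eta_j/2<\delta_k\le\eta_j\}$. These are consecutive finite blocks of indices, some possibly empty. Put $N_j=|I_0|+\dots+|I_j|$. By (2.4), (3.2) and (3.3),

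$$\sum_{k\in I_j}\lambda_kd_k\lesssim\eta_j,\qquad \sum_{k\in I_j}d_k\lesssim\eta_j^{1-h},\qquad \sum_{k\in I_j}q_k\lesssim N_j\eta_j^{-a}. \tag{3.4}$$

Since $\|g_k\|=(q_kd_k)^{1/2}$, Assumption L and the Cauchy-Schwarz inequality give

$$|I_j|\,\eta_j^\theta\lesssim\sum_{k\in I_j}\|g_k\|\lesssim\big(N_j\eta_j^{1-h-a}\big)^{1/2}.$$

That is, $|I_j|\lesssim N_j^{1/2}\eta_j^{-\omega/2}$. The numbers $N_j$ are nondecreasing and $\omega>0$, so summation over the blocks gives $N_j\lesssim N_j^{1/2}\eta_j^{-\omega/2}$. Thus

$$N_j\lesssim\eta_j^{-\omega}. \tag{3.5}$$

Every $k\in I_j$ satisfies $k<N_j$, and (i) follows.

For $k\in I_j$, (3.2) and $\lambda_k\le1$ imply

$$\|g_k\|^{1/2}\|s_k\|\lesssim\eta_j^{-h/2}(\lambda_kd_k)^{3/4}q_k^{1/4}.$$

By Hölder's inequality, (3.4) and (3.5),

$$\sum_{k\in I_j}\|g_k\|^{1/2}\|s_k\|\lesssim\eta_j^{-h/2+3/4-(\omega+a)/4}=\eta_j^{1-\theta/2-\chi}. \tag{3.6}$$

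Assumption L then gives $\sum_{k\in I_j}\|s_k\|\lesssim\eta_j^{1-\theta-\chi}$. Summing a geometric series proves (iii).

It remains to prove (ii). If $K$ is infinite, then $R_k\to0$ and hence $g_k\to0$. Suppose that $K$ is finite. If $\|g_k\|$ were bounded away from zero, so would be $\tau_k$. Lemma 3.1(i) and (3.1) would then contradict $\Delta_k\to0$. Hence (1.2) holds.

Suppose now that $\|g_k\|\ge2\eta>0$ for infinitely many $k$. For each such $k$, let $l>k$ be the first index with $\|g_l\|<\eta$. Then

$$\eta\le\|g_k-g_l\|\le L\sum_{i=k}^{l-1}\|s_i\|\le L\eta^{-1/2}\sum_{i\ge k}\|g_i\|^{1/2}\|s_i\|.$$

By (3.6), the last sum is the tail of a convergent series. Letting $k\to\infty$ gives a contradiction. $\square$

The following theorem is our main result. Its condition on $\alpha$ holds for every admissible $\theta$ when $\alpha<1/10$.

**Theorem 3.1** *Let $\{x_k\}$ be generated by Algorithm 1 with $\Omega$ bounded. Let Assumption L hold, and let $\alpha\theta<1/10$.*

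*(i) We have*

$$\lim_{k\to\infty}\|g(x_k)\|=0.$$

*(ii) Suppose that $f^*>0$, or that $f^*=0$ and $12\alpha\theta<2-\gamma$. Then $\|s_k\|\to0$, and the accumulation points form a connected set of stationary points. If one of them is an isolated stationary point, the whole sequence converges to it.*

*(iii) If $f^*>0$, then $f_k-f^*=O\big(k^{-1/(2\theta-1+7\alpha\theta)}\big)$.*

*(iv) If $f^*>0$ and $\theta(1+5\alpha)<1$, then $\sum_k\|s_k\|<\infty$. The sequence converges to a stationary point $x^*$, and*

$$\|x_k-x^*\|=O\big((f_k-f^*)^{1-\theta(1+5\alpha)}\big).$$

**Proof** Put $a=\alpha\theta$. Assumption L gives $\tau_k\gtrsim\delta_{k+1}^a$.

Suppose that $f^*>0$. Then $K$ is finite, and (2.10) holds with $b=4a$ because $10a<1$. We have $\omega=2\theta-1+7a$ and $\chi=5a<1/2$, so $\theta/2+\chi<1$. Lemma 3.2 gives (i), (iii), (iv) and $\|s_k\|\to0$.

Suppose that $f^*=0$. Then $R_k\to0$, which gives (i). For $k\in K$, the choice of $\zeta_k$ implies

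$$\|H_{k+1}\|\lesssim\|R_{k+1}\|^{-\gamma}\lesssim\delta_{k+1}^{-\gamma/2}.$$

If $12a<2-\gamma$, then (2.10) holds with $b=\gamma/2$, since $4a<1/3<b<1-6a$. Lemma 3.2(i) gives $\|s_k\|\to0$.

The accumulation points of a bounded sequence whose steps tend to zero form a connected set [12]. By (i), they are stationary. This proves the rest of (ii). $\square$

For example, suppose that $f^*>0$ and that all stationary points in $\Omega$ are nondegenerate. Then $\theta=1/2$, and all four conclusions hold for every $\alpha<1/5$.

Part (iv) requires a smaller $\alpha$ as $\theta$ approaches one. The logarithmic shifts remove this dependence on the problem.

**Theorem 3.2** *Let $\{x_k\}$ be generated by Algorithm 2 with $\Omega$ bounded, and let Assumption L hold. Then $\|g_k\|\to0$, $\|s_k\|\to0$, and $f_k-f^*=O(k^{-r})$ for every $r>0$ with $r(2\theta-1)<1$. If $\theta<1$, and in particular if the residuals are analytic, then $\sum_k\|s_k\|<\infty$ and $\{x_k\}$ converges to a stationary point.*

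**Proof** On a bounded interval, $\ell$ dominates a positive multiple of every positive power. Hence $\tau_k\gtrsim\delta_{k+1}^a$ for every $a>0$. If $K$ is infinite, then $f^*=0$ and

$$\|H_{k+1}\|\le1/\ell(\|R_{k+1}\|)\lesssim\delta_{k+1}^{-b}\qquad(k\in K)$$

for every $b>0$. Thus (2.10) holds with $b=4a$ for every $a\in(0,1/10)$. Apply Lemma 3.2 with $a$ sufficiently small. $\square$

**Remark** When $K$ is finite, the proofs use the least squares structure only through (2.2) and (2.3). Replace $\hat y_k$ by $g_{k+1}-g_k$ and use (2.1) at every iteration, so that $z_k=0$. This is the update of Li and Fukushima [9] with the shift $t_k$ used here. The conclusions stated above for $f^*>0$ then hold for any twice continuously differentiable objective with a bounded level set, under the same conditions on $\theta$ and the shift.

## 4. The Unit Step and Convergence Rate

We can now replace the convergence hypothesis in Theorem 3.2 of [17] by a condition at one accumulation point. Once convergence is known, the rates follow by the standard argument of [4, 9, 17]. We include that argument because it must also cover the logarithmic shifts.

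**Theorem 4.1** *Let $\Omega$ be bounded, let Assumption L hold, and let $\sigma<1/2$. Let $\{x_k\}$ be generated by Algorithm 2, or by Algorithm 1 with*

$$\alpha\theta<1/10\ \text{ if } f^*>0,\qquad 12\alpha\theta<2-\gamma\ \text{ if } f^*=0.$$

*Suppose that $\{x_k\}$ has an accumulation point $x^*$ at which $G^*=G(x^*)$ is positive definite. If $f^*>0$, suppose also that $\|G(x)-G^*\|=O(\|x-x^*\|^\nu)$ near $x^*$ for some $\nu\in(0,1]$.*

*Then the whole sequence converges to $x^*$, and $\lambda_k=1$ for all large $k$. The convergence is Q-superlinear if $f^*>0$ and Q-quadratic if $f^*=0$.*

**Proof** By Theorem 3.1 or 3.2, the accumulation points form a connected set of stationary points. Since $G^*$ is nonsingular, $x^*$ is an isolated stationary point. Hence $x_k\to x^*$.

Put $e_k=\|x_k-x^*\|$. For large $k$, the quantities $e_k$, $\|g_k\|$ and $\delta_k^{1/2}$ are comparable. If $f^*=0$, then $R(x^*)=0$ and $G^*=C(x^*)$. The formula for $G$ in Section 1 then shows that the Hölder condition holds automatically, with $\nu=1$.

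Suppose first that $K$ is finite. For large $k$ we have $\hat y_k^Ts_k>0$, so $t_k=\tau_k$. By (2.2),

$$\frac{\|y_k-G^*s_k\|}{\|s_k\|}\lesssim e_k^\nu+e_{k+1}^\nu+\tau_k\to0. \tag{4.1}$$

Thus Lemma 3.1(i) applies. By (3.1), at least half of the iterations reduce $\delta_k$ by a fixed factor. Hence $e_k$ and $\|g_k\|$ tend to zero R-linearly.

It follows that $\tau_k$ tends to zero R-linearly in Algorithm 1, and that $\tau_k=O(k^{-2})$ in Algorithm 2. In both cases the bound in (4.1) is summable. Lemma 3.1(ii) gives

$$g_k+G^*p_k=o(\|p_k\|).$$

In particular, $\|p_k\|$ is comparable with $\|g_k\|$. Taylor's theorem yields

$$f(x_k+p_k)-f_k-\sigma g_k^Tp_k=-\big(\tfrac12-\sigma\big)p_k^TG^*p_k+o(\|p_k\|^2). \tag{4.2}$$

Therefore $\lambda_k=1$ for large $k$, and

$$g_{k+1}=g_k+G^*p_k+o(\|p_k\|)=o(\|g_k\|).$$

This is Q-superlinear convergence, and it settles the case $f^*>0$.

Now let $f^*=0$. If $K$ were finite, the preceding argument would give $f_{k+1}/f_k\to0$, and all large $k$ would belong to $K$. Hence $K$ is infinite.

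For large $k\in K$ we have $\zeta_k=O(e_{k+1})$ in Algorithm 1 and $\zeta_k=0$ in Algorithm 2. Thus $B_{k+1}=G^*+O(e_{k+1})$. Expansion (4.2), applied at iteration $k+1$, shows that $\lambda_{k+1}=1$. Moreover,

$$g_{k+2}=g_{k+1}+G^*p_{k+1}+O(e_{k+1}^2)=O(e_{k+1}^2).$$

Consequently $e_{k+2}=O(e_{k+1}^2)$ and $f_{k+2}/f_{k+1}=O(e_{k+1}^2)$, so $k+1\in K$. By induction, all large indices belong to $K$, the unit step is accepted, and the convergence is Q-quadratic. $\square$

In particular, take Algorithm 1 with $\alpha<1/12$, $\gamma=1$ and $\sigma<1/2$, and an analytic problem with a bounded level set. From any initial point and any positive definite initial matrix, every accumulation point is stationary. If one of them has a positive definite Hessian, the whole sequence converges to it, superlinearly for a nonzero residual and quadratically for a zero residual.

## References

[1] P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM Journal on Optimization*, 16 (2005), 531-547.

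[2] M. Al-Baali and R. Fletcher, Variational methods for non-linear least-squares, *Journal of the Operational Research Society*, 36 (1985), 405-421.

[3] H. Attouch, J. Bolte, P. Redont and A. Soubeyran, Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka-Łojasiewicz inequality, *Mathematics of Operations Research*, 35 (2010), 438-457.

[4] R. H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM Journal on Numerical Analysis*, 26 (1989), 727-739.

[5] Y.-H. Dai, Convergence properties of the BFGS algorithm, *SIAM Journal on Optimization*, 13 (2002), 693-701.

[6] R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686, 2026.

[7] R. Fletcher and C. Xu, Hybrid methods for nonlinear least squares, *IMA Journal of Numerical Analysis*, 7 (1987), 371-389.

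[8] K. Kurdyka, On gradients of functions definable in o-minimal structures, *Annales de l'Institut Fourier*, 48 (1998), 769-783.

[9] D. H. Li and M. Fukushima, A modified BFGS method and its global convergence in nonconvex minimization, *Journal of Computational and Applied Mathematics*, 129 (2001), 15-35.

[10] S. Łojasiewicz, Une propriété topologique des sous-ensembles analytiques réels, in *Les Équations aux Dérivées Partielles*, CNRS, Paris, 1963, 87-89.

[11] F. Mannel, A globalization of L-BFGS and the Barzilai-Borwein method for nonconvex unconstrained optimization, arXiv:2401.03805, 2024.

[12] A. M. Ostrowski, *Solution of Equations and Systems of Equations*, 2nd edition, Academic Press, New York, 1966.

[13] W. Ouyang and A. Milzarek, A trust region-type normal map-based semismooth Newton method for nonsmooth nonconvex composite optimization, arXiv:2106.09340, 2021.

[14] M. J. D. Powell, Some properties of the variable metric algorithm, in *Numerical Methods for Non-linear Optimization*, F. A. Lootsma, ed., Academic Press, London, 1972, 1-17.

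[15] M. J. D. Powell, Some global convergence properties of a variable metric algorithm for minimization without exact line searches, in *Nonlinear Programming*, SIAM-AMS Proceedings, Vol. IX, AMS, Providence, RI, 1976.

[16] S. vom Dahl, A. De Marchi and C. Kanzow, Proximal limited-memory quasi-Newton methods for nonsmooth nonconvex optimization, arXiv:2605.11627, 2026.

[17] F. Wang, D.-H. Li and L. Qi, Global convergence of Gauss-Newton-MBFGS method for solving the nonlinear least squares problem, *Advanced Modeling and Optimization*, 12 (2010), 1-19.

[18] S. Wang, J. Fadili and P. Ochs, Convergence rates of regularized quasi-Newton methods without strong convexity, arXiv:2506.00521, 2025.

[19] W. Zhou and X. Chen, Global convergence of a new hybrid Gauss-Newton structured BFGS method for nonlinear least squares problems, *SIAM Journal on Optimization*, 20 (2010), 2422-2441.
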